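# On the Convergence and Generic Nonconvergence of Bayesian Beliefs with Two Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian with a normal prior optimally controls the regressor in a correctly specified simple normal regression. Her beliefs are known to converge for Lebesgue almost every true parameter. Feldman asked whether, in finite dimensional problems like this one, they converge for every parameter. The answer depends on the reward.

They do if the reward is affine and strictly increasing in the outcome, and continuously differentiable in an action chosen from a compact interval. Suppose instead that she forecasts the outcome under quadratic loss, with an action-dependent weight in $[1,5/4]$. Then beliefs converge for all parameters and all weights with concave modulus of continuity $\omega$ if and only if $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$. When the integral diverges, there is a residual set of weights and parameters on which the slope estimate almost surely oscillates between $-\infty$ and $+\infty$, for every normal prior, discount factor and optimal policy. If a costly bet on the slope is added, then for generic uniformly continuous weights and generic parameters at which the bet is unprofitable, it is both taken and declined infinitely often. *JEL* Classification Numbers: C11, C61, D83.

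## I. INTRODUCTION

The theory of optimal learning developed by Rothschild [17], Easley and Kiefer [3], and Kiefer and Nyarko [9] describes the long run in terms of a limit belief. The Martingale Convergence Theorem supplies that limit, but only with subjective probability one. Feldman [4] showed how different matters can look to an observer who knows the parameter. Building on Freedman [5], he studied a bandit with countably many outcomes in which, for a residual set of parameters and priors, neither beliefs nor actions converge.

His concluding section points to two possible remedies. One is to keep the parameter space smooth and finite dimensional, as in the regression model of Kiefer and Nyarko. There he hoped for convergence at every parameter value, and he left the question open. The other, following Diaconis and Freedman [2], is to allow only well-behaved priors. This paper adopts both restrictions. There are two unknown coefficients, and the noise and the prior are normal.

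For such models Sternby [18], Rootzén and Sternby [16], and Kumar [10] obtain convergence under arbitrary feedback outside a Lebesgue null set of parameters. Nassiri-Toussi and Ren [13] show that this set can be nonempty for suitable feedback. That leaves open what happens when the feedback is optimal for the agent whose beliefs are in question. Kaji, Kandori and Yamamoto [7, 8] treat smooth rules and optimal policies. They prove incorrect learning at almost every regular parameter. At a fixed parameter they obtain convergence with high probability from suitably concentrated priors. The belief cycles of Nyarko [14] rely on misspecification.

We prove three results. Each holds for all nondegenerate normal priors, all discount factors in $[0,1)$, and all optimal policies.

1. For rewards $f(x)y-g(x)$, with $x\in[0,1]$, $f,g\in C^1$ and $f>0$, beliefs converge at every parameter (Theorem 4.2). This covers a monopolist who faces linear demand and chooses from a compact interval of prices above marginal cost. No concavity or interiority is assumed.

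2. For a family of weighted forecasting problems, convergence at every parameter is governed by an exact integral test on the modulus of continuity of the weights (Theorem 5.5). When the test fails, nonconvergence is generic. A second integral test determines when the generic decision-maker also becomes nearly certain, again and again, of every point on a line through the truth.

3. When a costly bet on the slope is added to the forecasting problem, actions generically fail to converge wherever the bet is strictly unprofitable (Theorem 5.7).

In [4] and [5] the prior is perturbed. Here the reward is perturbed, and one residual set serves for all normal priors.

Lai and Robbins [11] and Lai and Wei [12] observed that a slope estimate is biased when the regressor responds to the average of past errors. This is the source of the bias here as well. The main work is to show that an arbitrarily small change in rewards makes such a response optimal for a forward-looking agent who does not see the errors. The step from a dense set of examples to a residual set follows the idea of [5].

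## II. NOTATION AND MATHEMATICAL PRELIMINARIES

### II.1. *Notational Conventions*

The letter $C$ denotes a finite constant that may change from line to line. Beliefs carry the topology of weak convergence. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$.

A subset of a complete metric space is *residual* if it contains a dense $G_\delta$. If a subset of $W\times\mathbb R^2$ is residual, then its section at $w$ is residual in $\mathbb R^2$ for a residual set of $w\in W$ [15, Theorem 15.1].

### II.2. *Probability*

We use three standard results; see [1], [6] and [12].

(a) Let a martingale have conditionally normal increments, and let $B_n$ be the sum of their conditional variances. Almost surely the martingale converges if $B_\infty<\infty$, and is $o(B_n^{2/3})$ if $B_\infty=\infty$.

(b) (Lévy's zero-one law.) If events $F_n$ determined by the whole history decrease to $F$, then the conditional probability of $F_n$ given the history at date $n$ converges a.s. to $1_F$.

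(c) (Donsker's theorem.) The rescaled partial sums of independent standard normal variables converge in law to Brownian motion.

## III. THE MODEL

### III.1. *Three Decision Problems*

In each period the decision-maker chooses $x$ and observes
$$y=\theta_1+\theta_2x+\varepsilon .$$
The errors are independent standard normal variables. Her prior on $\theta\in\mathbb R^2$ is nondegenerate normal, and her discount factor is $\alpha\in[0,1)$. Given a policy, $Q_\theta$ denotes the objective law of the history.

In the *profit problem*, $x\in[0,1]$ and the reward is $f(x)y-g(x)$, where $f,g\in C^1[0,1]$ and $f>0$.

In the *forecasting problem*, an action is a pair $p=(x,a)\in\mathbb R^2$, where $a$ is a forecast of $y$. The reward is $w(p)[1-(y-a)^2]$. Its expectation given $\theta$ is minus the weighted quadratic loss $w(p)(\theta_1+\theta_2x-a)^2$. The weight belongs to the space $W$ of uniformly continuous functions from $\mathbb R^2$ to $[1,5/4]$, with the sup metric. For a modulus $\omega$, let
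$$W_\omega=\{w\in W:|w(p)-w(p')|\le\omega(|p-p'|)\text{ for all }p,p'\}.$$
Both spaces are complete.

The *trading problem* adds to the forecasting problem a position $j\in\{-1,0,1\}$. If $j\ne0$, she also observes $z=\theta_2+\varepsilon'$, with $\varepsilon'$ a further independent standard normal variable, and she receives an additional $jz-c$. The fee $c>0$ is fixed. In the first two problems we put $j=0$.

### III.2. *Posterior Beliefs*

A normal belief can be written uniquely as $\mu=(n,\bar x,m,b,V)$ with $n,V>0$. This means that $\theta_1+\theta_2\bar x$ and $\theta_2$ are independent, with laws $N(m,1/n)$ and $N(b,1/V)$. The coordinate $n$ increases by one each period, so **we label periods by** $n=n_0,n_0+1,\dots$. For the true parameter $\theta$, put
$$u=x-\bar x,\qquad e=m-\theta_1-\theta_2\bar x,\qquad \Delta=b-\theta_2,\qquad \kappa=\frac n{n+1}.$$
With primes on the next belief, Bayes' rule gives
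$$\begin{aligned}
\bar x'&=\bar x+u/(n+1), & (n+1)e'&=ne+\varepsilon,\\
V'&=V+\kappa u^2+|j|, & V'\Delta'&=V\Delta+\kappa u(\varepsilon-e)+|j|\varepsilon'.
\end{aligned}\tag{1}$$
In particular $e_n$ does not depend on the policy. It is a.s. $O(n^{-1/2}\log n)$, and it changes sign infinitely often. The following bounds are of the type found in [12].

**LEMMA 3.1.** *Under any policy, $Q_\theta$ a.s.,*
$$\sum_{s<n}e_s^2=O(\log n),\qquad V_n\Delta_n=-\sum_{s<n}\kappa_su_se_s+O(V_n^{2/3}),$$
$$V_n\Delta_n^2=O(V_n^{1/3}+\log n),\qquad \Delta_n=o(\sqrt{\log n}).$$

*Proof.* For the first assertion, sum the identity
$$(n+1)e_{n+1}^2=ne_n^2-\kappa_ne_n^2+2\kappa_ne_n\varepsilon_n+\varepsilon_n^2/(n+1)$$
and apply II.2(a). The second follows from (1) and II.2(a), and the third from the Cauchy–Schwarz inequality. The third implies the fourth if $V_n\to\infty$. If $V_n$ is bounded, apply Cauchy–Schwarz to a tail of $\sum u_se_s$ on which $\sum u_s^2$ is small. ∎

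### III.3. *Optimal Policies*

Let $U(\mu)$ be the value function. An action is *optimal at* $\mu$ if it attains the maximum in the Bellman equation. A policy is *optimal* if it chooses such an action after every history. Ties may be broken in any measurable way.

The value function is jointly continuous in $(\mu,\alpha)$ and, where relevant, $w$. The optimal actions form a nonempty, compact-valued, upper hemicontinuous correspondence. These facts follow from the maximum theorem applied to the finite horizon values, which converge locally uniformly. The unbounded action set causes no difficulty. The current expected reward tends to $-\infty$ as $|p|\to\infty$, while expected continuation values stay bounded, locally uniformly in $(\mu,\alpha,w)$.

## IV. A LIMIT THEOREM FOR EVERY PARAMETER

This section concerns the profit problem. Write $\hat\theta$ and $\Sigma$ for the posterior mean and covariance, and put
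$$\phi(x)=(1,x)^{\mathsf T},\qquad \pi(x,\hat\theta)=f(x)(\hat\theta_1+\hat\theta_2x)-g(x).$$
From the decision-maker's point of view,
$$\hat\theta'=\hat\theta+G\xi,\qquad \Sigma'=\Sigma-GG^{\mathsf T},\qquad G=G(\Sigma,x)=\frac{\Sigma\phi}{\sqrt{1+\phi^{\mathsf T}\Sigma\phi}},$$
where the innovation $\xi$ is standard normal. These formulas define the problem for singular $\Sigma$ too, and the continuity statements of III.3 still hold. Along every path $\Sigma_n$ decreases to a limit $\Sigma_\infty$, and $\Sigma_n\phi(x_n)\to0$.

Repeating $x$ forever is worth $\pi(x,\hat\theta)/(1-\alpha)$. Future means differ from $\hat\theta$ by at most $\operatorname{tr}\Sigma$ in mean square. Two consequences will be used.

(P1) An optimal action comes within $C(\operatorname{tr}\Sigma)^{1/2}$ of maximizing $\pi(\cdot,\hat\theta)$.

(P2) If $x$ is optimal and $\Sigma\phi(x)=0$, then repeating $x$ forever is optimal, and $x$ maximizes $\pi(\cdot,\hat\theta)$.

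At an interior limit action, the first order condition determines the limit slope. This is closely related to the transversality condition of [7]. At an endpoint the slope is not determined, and we need the following bound on experimentation.

**LEMMA 4.1.** *Suppose that $\Sigma^\circ_{11}=0$ and that $x=0$ is optimal at $(\theta^\circ,\Sigma^\circ)$. For each $\gamma>0$ there are $\epsilon>0$ and $C$ with the following property. If*
$$|\hat\theta_1-\theta_1^\circ|\le\epsilon,\qquad \|\Sigma-\Sigma^\circ\|\le\epsilon,\qquad \hat\theta_2\le\theta_2^\circ-\gamma,$$
*then every optimal action at $(\hat\theta,\Sigma)$ satisfies $x\le C\Sigma_{11}$.*

*Proof.* See the Appendix. ∎

**THEOREM 4.2.** *Consider the profit problem with any normal prior, any $\alpha\in[0,1)$ and any optimal policy. For every $\theta\in\mathbb R^2$, beliefs converge $Q_\theta$ a.s., and every limit point of the actions maximizes the one-period expected reward under the limit belief.*

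*Proof.* It suffices to show that $\hat\theta_n$ converges, since (P2) then gives the last assertion. The substitution $x\mapsto1-x$ exchanges the two endpoints, so we treat only the endpoint $0$.

By (1),
$$\Delta_{n+1}-\Delta_n=\frac{\kappa_nu_n\varepsilon_n}{V_{n+1}}-\frac{\kappa_nu_n(e_n+\Delta_nu_n)}{V_{n+1}}.$$
The first terms form a convergent series, because their conditional variances sum to at most $1/V_{n_0}$. Call the remaining term, with its sign, the *drift*. The whole increment is $o(1+|\Delta_n|)$.

A *passage* across a nondegenerate compact interval is a run of periods in which $\Delta_n$ lies in the interval, having entered on one side and leaving on the other. There cannot be infinitely many passages across a fixed interval throughout which the drift opposes the direction of travel.

Put $A_n=n\bar x_n$, $B_n=V_n+n\bar x_n^2$ and $M_n=V_n\Delta_n+A_ne_n$. Their increments are $x_n$, $x_n^2$ and $x_n\varepsilon_n$. Hence $\Delta^*=\lim M_n/B_n$ exists, and it equals $0$ if $V_n\to\infty$. We claim the following.

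(P3) Suppose $A_n\to\infty$. Along any sequence of periods on which $\bar x_n\to0$, $x_n=O(\Sigma_{n,11})$ and $|\Delta_n-\Delta^*|$ is bounded away from zero, the drift eventually points toward $\Delta^*$.

Indeed, $\Sigma_{11}=1/n+\bar x^2/V=o(\bar x)$, so $x=o(\bar x)$ and $u<0$. Moreover
$$e+\Delta u=(B/A)(M/B-\Delta)+\Delta x,\qquad B/A\ge\bar x,$$
so the first term on the right determines the sign. This proves (P3).

*Case 1: $V_\infty<\infty$.* Then $\sum u_n^2<\infty$. Thus $\bar x_n=x^*+o(n^{-1/2})$ and $x_n\to x^*$ for some $x^*\in[0,1]$. By Lemma 3.1, the predicted outcome at $x$ is
$$\theta_1+\theta_2x^*+b_n(x-x^*)+o(1).$$
By (P1), $b_n$ is bounded above if $x^*<1$ and bounded below if $x^*>0$. At any finite limit point $b^\circ$ of $b_n$, the action $x^*$ is optimal at the corresponding limit belief. If $x^*$ is interior, (P2) gives
$$f'(x^*)(\theta_1+\theta_2x^*)+f(x^*)b^\circ=g'(x^*).\tag{2}$$
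This determines $b^\circ$, so $b_n$ converges.

Now let $x^*=0$. Then $M_n/V_n\to\Delta^*$, and $\Delta_n=(M_n-A_ne_n)/V_n$. If $A_n$ is bounded we are done. Otherwise $A_n\to\infty$, and the sign changes of $e_n$ give
$$\liminf\Delta_n\le\Delta^*\le\Delta^\circ:=\limsup\Delta_n<\infty .$$
Apply Lemma 4.1 at $\theta^\circ=(\theta_1,\theta_2+\Delta^\circ)$ and $\Sigma^\circ=\Sigma_\infty$. By (P3), the drift eventually points toward $\Delta^*$ on every compact interval that lies below $\Delta^\circ$ and omits $\Delta^*$. Such an interval is therefore passed only finitely often in the direction away from $\Delta^*$. It follows that $\Delta_n\to\Delta^*$.

*Case 2: $V_\infty=\infty$.* Now $\Sigma_\infty=0$, $\Delta^*=0$ and $A_n\to\infty$. Suppose $\liminf\Delta_n<\limsup\Delta_n$. Then some compact interval $I$ omitting $0$ is passed infinitely often in the direction away from $0$.

During these passages $V_n=O(\log n)$, by Lemma 3.1. Summing $|u_s|/s$ over dyadic blocks shows that $\bar x$ changes by $O(\sqrt{\log n/n})$ in a passage that begins at $n$. Choose a subsequence of passages along which $\bar x\to x^*$, and consider the point masses at
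$$\theta+\Delta^\circ(-x^*,1),\qquad\Delta^\circ\in I.$$

Suppose $x^*$ fails to be optimal at one of them. By upper hemicontinuity, $|u_n|$ is bounded away from zero in late passages while $\Delta_n$ lies in some fixed subinterval. Since $e_n\to0$, the drift there points toward $0$, a contradiction.

Suppose instead that $x^*$ is optimal at all of them. By (2) it is an endpoint, say $0$. Apply Lemma 4.1 with $\Delta^\circ=\max I$, and apply (P3) on the lower half of $I$. Again the drift points toward $0$, a contradiction.

Thus $\Delta_n$ has a limit in $[-\infty,\infty]$. If the limit is $0$, then $\hat\theta_n\to\theta$. Otherwise $V_n=O(\log n)$ and $\bar x_n=x^*+O(\sqrt{\log n/n})$ for some $x^*$, and it remains only to exclude an infinite limit.

Suppose $\Delta_n\to-\infty$; the other case is symmetric. Since $u_n\to0$ along a subsequence, (P1) forces $x^*=0$. Then $\hat\theta_{n,1}\to\theta_1$ by Lemma 3.1. The action $0$ is optimal at the point mass on $(\theta_1,b^\circ)$ when $b^\circ$ is sufficiently negative. Lemma 4.1 and (P3) make the drift eventually positive, which is a contradiction. ∎

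## V. GENERIC LIMIT THEOREMS

### V.1. *Approximate Myopia*

Let $\chi=0$ in the forecasting problem and $\chi=1$ in the trading problem. The expected forecasting loss is
$$L_\mu(p)=w(p)(1/n+r^2),\qquad r^2=u^2/V+(m+bu-a)^2 .$$
Its minimum $L^*(\mu)$ is at most $5/(4n)$, as the action $(\bar x,m)$ shows. The greatest one-period expected reward is
$$h(\mu)=\chi(|b|-c)^+-L^*(\mu).$$
For a given action, let $\rho$ be the amount by which its one-period expected reward falls short of $h(\mu)$. Let $\Gamma$ be the amount by which taking it, and then continuing optimally, falls short of $U(\mu)$. Since $w\ge1$,
$$u^2/V\le r^2\le 1/(4n)+\rho .\tag{3}$$

**LEMMA 5.1.** *Put $\vartheta=n^{-3/2}+\chi\,(V^{-1}+(nV)^{-1/2})$. There is a constant $C$, depending only on $\alpha$ and $n_0$, such that*
$$|U-h/(1-\alpha)|\le C\vartheta,\qquad \rho\le2\Gamma+C\vartheta .$$

*Proof.* Suppose an affine function of $\theta$ with posterior variance $v$ is observed with unit noise, and let $\xi$ be the standardized innovation. For any affine function with standard deviation $\sigma$, the mean changes by at most $\sigma\sqrt v|\xi|$ and the standard deviation by at most $\sigma v$. Its $L^2$ norm is therefore multiplied by a factor within $v+\sqrt v|\xi|$ of one.

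The same is true of $\sqrt{L^*}$, which is a minimum of such norms. Since $L^*\le5/(4n)$, the expected absolute change in $L^*$ is at most $C\sqrt v/n$. For the observation $y$ we have $v=1/n+u^2/V\le2/n+\rho$. For $z$ we have $v\le1/V$. Also
$$E|b'-b|\le(1/V-1/V')^{1/2}\le\sqrt{\rho/V}+(nV)^{-1/2}+1/V .$$
By the inequality of arithmetic and geometric means,
$$E|h(\mu')-h(\mu)|\le\tfrac12(1-\alpha)\rho+C\vartheta .$$

Now $\vartheta$ decreases along every path. Summing, we find that any policy is worth at most
$$h(\mu)/(1-\alpha)+C\vartheta-\tfrac12E\sum_{s\ge0}\alpha^s\rho_{n+s}.$$
A myopic policy is worth at least $h(\mu)/(1-\alpha)-C\vartheta$. Both assertions follow. ∎

In the forecasting problem an optimal policy thus has $\rho_n=O(n^{-3/2})$. By (1) and (3),
$$V_n=O(n^{1/4}),\qquad r_n=O(n^{-1/2}),\qquad u_n=O(n^{-3/8}).\tag{4}$$
With Lemma 3.1, this shows that $Q_\theta$ a.s. $\bar x_n$ and $x_n$ have a common limit $x_\infty$. It also shows that $m_n$ and $a_n$ tend to $\theta_1+\theta_2x_\infty$, and that $b_{n+1}-b_n\to0$.

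### V.2. *Rewards that Bias the Slope*

By (1), the slope estimate drifts upward when $u$ and $e$ have opposite signs. Suppose the decision-maker rounds $\bar x$ to one lattice when $e>0$, and to a lattice slightly to the right of it when $e<0$. Rounding draws $\bar x$ into the short gap between a pair of neighboring points. Once it is there, $u$ and $e$ do have opposite signs. We repeat this on successively finer scales.

Fix $\theta$, a small $\gamma>0$ and a large $R$. Let $\eta_k\in(0,1]$ be nonincreasing, with $\eta_k\to0$ and $S_K=\sum_{k=1}^K\eta_k\to\infty$. Put
$$\delta_k=R^{-k},\qquad \ell_k=\eta_k\delta_k,\qquad Z_k^\pm=\ell_k(\mathbb Z\mp\tfrac18),$$
$$N_k=R^{2k},\qquad I_k=\{n:N_k/R\le n<RN_k\}.$$
The sets $I_k$ partition all but finitely many periods. The *level* $k(e)$ of $e\ne0$ is the least $k\ge1$ with $|e|>\delta_k$. A period $n\in I_k$ is *regular* if
$$(1+\gamma)\delta_k\le|e_n|\le\delta_{k-1}/2.$$

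A number $u$ is *admissible* in period $n\in I_k$ if two conditions hold.

* $|u|\le\ell_{k(e_n)}$.
* If $n$ is regular, then $\bar x_n+u$ is within $\gamma\ell_k$ of a point $z$ of $Z=Z_k^{\operatorname{sgn}e_n}$ such that $|z-\bar x_n|\le\operatorname{dist}(\bar x_n,Z)+\gamma\ell_k$.

Let $d_n$ be the distance from $u_n$ to the set of admissible numbers. Finitely many initial periods never matter, and they are omitted from sums involving these quantities.

**LEMMA 5.2.** *There are absolute constants $\gamma$ and $R$ such that, for every normal prior and every policy without trading, the following hold $Q_\theta$ a.s.*

(i) *If $\sum_{n<RN_K}(d_n^2+d_n|e_n|+d_nn^{-1/2})=o(S_K)$, then $\sup_n\Delta_n=\infty$.*

(ii) *If $\sum d_n^2<\infty$ and $\sum\eta_k^2=\infty$, then $V_n\to\infty$.*

*Proof.* See the Appendix. ∎

Fix these constants. We next make rounding nearly optimal. Write $\zeta(p)=a-\theta_1-\theta_2x$. Let $\Lambda$ be the closure of the union, over $k\ge1$ and both signs, of the sets
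$$\{(x,\zeta):x\in Z_k^\pm,\ (1-\gamma/2)\delta_k\le\pm\zeta\le(1+\gamma/2)\delta_{k-1}\}.$$
Put $D(p)=\min\{1,\operatorname{dist}((x,\zeta(p)),\Lambda)\}$. We consider weights in $W$ of the form
$$w=w_0+\epsilon\,\omega(D),\qquad w_0\in W\text{ Lipschitz},\quad\epsilon>0.\tag{5}$$

Such weights are dense in $W$, and those that lie in $W_\omega$ are dense in $W_\omega$. To see this, mollify a given weight and mix it slightly with the constant $1$ to obtain $w_0$. The function $\omega(D)$ is bounded and has modulus $(1+|\theta_2|)\omega$. So every sufficiently small $\epsilon$ keeps $w$ in the space.

**LEMMA 5.3.** *Let $w$ have the form (5), and suppose $\eta_k^2=o(\omega(\ell_k))$. On any path with $0\ne e_n\to0$ and $\eta_{k(e_n)}\Delta_n\to0$,*
$$d_n^2=O\big(V_n\rho_n+V_n^2(1+b_n^2)/n^2\big).$$

*Proof.* Take $n$ large, and write $k=k(e_n)$ and $\ell=\ell_k$. Let $\bar x+u_0$ be a point of $Z_k^{\operatorname{sgn}e}$ nearest to $\bar x$. Then $u_0$ is admissible and $|u_0|\le\ell/2$. The action $p_0=(\bar x+u_0,m+bu_0)$ has
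$$r_0=|u_0|/\sqrt V,\qquad \zeta(p_0)=e+\Delta u_0=e+o(\delta_k).$$
Hence $D(p_0)=0$.

Every action $p$ satisfies $|w_0(p)-w_0(\bar x,m)|\le Hr$, where $H=C(1+|b|)\sqrt V$. For the chosen action $p$, the inequality $L_\mu(p)\le L_\mu(p_0)+\rho$ gives
$$\epsilon\,\omega(D(p))/n+w_0(p)r^2\le w_0(p_0)r_0^2+H(r+r_0)/n+\rho .\tag{6}$$
Put $\tilde\rho=\rho+H^2/n^2$. We must show that $d^2=O(V\tilde\rho)$. From (6) we get $r^2\le2r_0^2+3\tilde\rho$, and so
$$u^2\le Vr^2\le\ell^2/2+3V\tilde\rho .$$
This settles the irregular periods. Since $d\le|u-u_0|$, it also settles the regular periods with $V\tilde\rho\ge\lambda\ell^2$, for any fixed $\lambda\in(0,1/6)$.

In the remaining periods $Vr^2\le\ell^2$. Thus $Hr$ and $Hr_0$ tend to zero, and $w_0(p_0)/w_0(p)\to1$. Multiplying (6) by $V$, and using $n<RN_k$, gives
$$u^2\le u_0^2+(3\sqrt\lambda+o(1))\ell^2,\qquad \omega(D(p))=O(\eta_k^2)=o(\omega(\ell)).$$
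For small $\lambda$ the first estimate yields $|u|\le|u_0|+\gamma\ell/2$. By concavity of $\omega$, the second yields $D(p)=o(\ell)$.

Finally, $|\zeta(p)-e|\le|\Delta u|+r=o(\delta_k)$. Since the period is regular, the nearest point of $\Lambda$ belongs to the piece with index $k$ and the sign of $e$. So $x$ is within $o(\ell)$ of $Z_k^{\operatorname{sgn}e}$. Therefore $u$ is admissible and $d=0$. ∎

### V.3. *Generic Beliefs*

The next lemma turns a dense set of examples into a residual set that serves for all priors, discount factors and optimal policies.

**LEMMA 5.4.** *Consider the forecasting or the trading problem, and let $\mathcal O$ be an open set of belief-action pairs. Let $E(\mathcal O)$ be the set of $(w,\theta)$ such that, for every normal prior, every $\alpha$ and every optimal policy, $\mathcal O$ is reached $Q_\theta$ a.s. Then $E(\mathcal O)$ is a $G_\delta$ in $W\times\mathbb R^2$.*

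*Proof.* Define functions of $(w,\theta,\alpha,\mu)$ by $q_0=1$ and
$$q_{s+1}(\mu)=\max\ 1\{(\mu,\text{action})\notin\mathcal O\}\,E_\theta\,q_s(\mu'),$$
where the maximum is over the actions that are optimal at $\mu$. By III.3 and Fatou's lemma, each $q_s$ is jointly upper semicontinuous. The sequence decreases to a limit $q_\infty$, which by compactness satisfies the same equation.

No optimal policy avoids $\mathcal O$ forever with probability greater than $q_\infty$. A measurable selection of maximizers gives an optimal policy that does so with probability at least $q_\infty$. Hence $(w,\theta)\in E(\mathcal O)$ exactly when $q_\infty=0$ for all $(\alpha,\mu)$.

Cover the space of pairs $(\alpha,\mu)$ by increasing compact sets $\mathcal K_i$. By Dini's argument,
$$E(\mathcal O)=\bigcap_i\bigcup_s\{(w,\theta):\max_{\mathcal K_i}q_s<1/i\}.$$
The sets in braces are open. ∎

**THEOREM 5.5.** *Consider the forecasting problem, and let $\omega$ be a modulus.*

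(i) *If $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$, then beliefs converge $Q_\theta$ a.s. for every $(w,\theta)\in W_\omega\times\mathbb R^2$, every normal prior, every $\alpha\in[0,1)$ and every optimal policy.*

(ii) *If $\int_0^1\sqrt{\omega(s)}\,ds/s=\infty$, then there is a residual set $\Re\subset W_\omega\times\mathbb R^2$ with the following property. For $(w,\theta)\in\Re$, every normal prior, every $\alpha\in[0,1)$ and every optimal policy, $Q_\theta$ a.s.*
$$\liminf b_n=-\infty,\qquad\limsup b_n=+\infty .$$
*The limit points of the beliefs are exactly the normal laws with slope variance $1/V_\infty$ that are carried by the line*
$$\{\theta':\theta_1'+\theta_2'x_\infty=\theta_1+\theta_2x_\infty\}.$$

(iii) *If $\int_0^1\omega(s)\,ds/s<\infty$, then $V_\infty<\infty$ a.s. for every $(w,\theta)\in W_\omega\times\mathbb R^2$ and every optimal policy. If this integral diverges, $\Re$ can be chosen so that also $V_\infty=\infty$ a.s. The limit points are then exactly the point masses on the line.*

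*Proof.* By (4) and Lemma 3.1, the chosen action is eventually within $n^{-1/3}$ of $(\bar x_n,m_n)$. Comparing the losses of these two actions gives
$$u_n^2/V_n\le r_n^2\le\omega(n^{-1/3})/n+Cn^{-3/2}.$$
If $\int_0^1\omega(s)\,ds/s<\infty$, the right side is summable, so $V_\infty<\infty$. This is the first assertion of (iii).

Under the stronger hypothesis of (i), $|u_n|$ is eventually at most a multiple of the deterministic sequence $(\omega(n^{-1/3})/n)^{1/2}+n^{-3/4}$. Since $E_\theta|e_n|=O(n^{-1/2})$, we get $\sum|u_ne_n|<\infty$ a.s. By (1) and II.2(a), $\Delta_n$ converges. This proves (i).

Now suppose $\int_0^1\omega(s)^{q/2}\,ds/s=\infty$, where $q$ is $1$ or $2$. We first choose $\eta_k$. Let $s_k>0$ be the unique solution of $s^2=\omega(s\delta_k)$. This sequence is nonincreasing. Considering separately $s_k\ge\delta_k$ and $s_k<\delta_k$ shows that
$$s_k^2\ge\omega(\delta_k^2)-\delta_k^2,$$
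and so $\sum s_k^q=\infty$.

Let $t_k=\min\{s_k,k^{-1/2}\}$. Then $\sum t_k^q=\infty$ too, since a summable nonincreasing sequence is $o(1/k)$. Define
$$\eta_k^q=t_k^q\Big/\Big(1+\sum_{i\le k}t_i^q\Big).$$
Then $\eta_k$ is nonincreasing, $\sum\eta_k^q=\infty$, $\eta_k\le k^{-1/2}$ and $\eta_k=o(s_k)$. Concavity gives $\omega(\ell_k)\ge\eta_ks_k$, so $\eta_k^2=o(\omega(\ell_k))$.

Fix $\theta$ and a weight of the form (5). Take any prior, discount factor and optimal policy. Eventually $k(e_n)$ exceeds a positive multiple of $\log n$, so $\eta_{k(e_n)}\Delta_n\to0$ by Lemma 3.1. Lemma 5.3 and (4) give $d_n=O(n^{-5/8})$. The sums in Lemma 5.2(i) are therefore bounded. Hence $\sup b_n=\infty$ a.s., and if $q=2$ also $V_n\to\infty$ a.s.

Consequently $E(\{b>i\})$ has dense intersection with $W_\omega\times\mathbb R^2$ for every integer $i$. So does $E(\{V>i\})$ when $q=2$. So does $E(\{b<-i\})$, by the symmetry $(x,\theta_2)\mapsto(-x,-\theta_2)$. By Lemma 5.4, the intersection $\Re$ of all these sets is residual in $W_\omega\times\mathbb R^2$.

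On $\Re$ every real number is a limit point of $b_n$, because $b_{n+1}-b_n\to0$. The remarks following (4) now identify the limit points of the beliefs. ∎

For example, let $\omega(s)=(\log(1/s))^{-\beta}$ near zero. Beliefs always converge if $\beta>2$. If $1<\beta\le2$, they generically oscillate and some uncertainty persists. If $0<\beta\le1$, they generically oscillate while the posterior variance vanishes.

### V.4. *Generic Actions*

In the trading problem with $|\theta_2|<c$, an informed decision-maker would never trade. A biased slope estimate should eventually induce a trade. A forward-looking agent, however, might vary $x$ so as to test the slope before paying the fee, and this might remove the bias. The next lemma shows that she cannot spend much on such tests unless she keeps trading.

**LEMMA 5.6.** *In the trading problem, fix any $w\in W$, $\theta$, normal prior, discount factor and optimal policy. On the event that there are finitely many trades, $Q_\theta$ a.s., $|b_n|\le c$ eventually, and*
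$$\sum_{s<n}V_s\rho_s=O((\log n)^{3/5}),\qquad V_n=O(n^{1/4}).$$

*Proof.* See the Appendix. ∎

**THEOREM 5.7.** *In the trading problem there is a residual set of $(w,\theta)\in W\times\mathbb R^2$ with the following property. For every normal prior, every $\alpha\in[0,1)$ and every optimal policy, $Q_\theta$ a.s. the decision-maker trades infinitely often. If $|\theta_2|<c$, she also abstains infinitely often.*

*Proof.* Take $\eta_k=k^{-1/10}$, and a modulus equal to $(\log(1/s))^{-1/10}$ near zero. Then $\eta_k^2=o(\omega(\ell_k))$, and $S_K$ has order $K^{9/10}$. Fix $\theta$ and a weight of the form (5).

On the event that there are finitely many trades, $\Delta_n$ is bounded. Lemmas 5.3 and 5.6, followed by Cauchy–Schwarz and Lemma 3.1, give
$$\sum_{n<RN_K}d_n^2=O(K^{3/5}),\qquad \sum_{n<RN_K}d_n(|e_n|+n^{-1/2})=O(K^{4/5}).$$
Both are $o(S_K)$. For each fixed date, condition on the history at that date. Apply Lemma 5.2(i) to a policy that never trades and that agrees with the given policy until its next trade. On the event of no further trade, $\Delta_n$ is then a.s. unbounded. That event is therefore null.

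Thus $E(\{j\ne0\})$ is dense, and by Lemma 5.4 it is residual. Its definition covers every normal prior, so it applies after every history and yields infinitely many trades.

Finally, let $|\theta_2|<c$ and suppose she trades in all late periods. Then $V_n\ge n/2$ eventually, and $b_n\to\theta_2$ by Lemma 3.1. So $\rho_n\ge c-|b_n|$ stays away from zero, contrary to Lemma 5.1. ∎

## VI. CONCLUDING REMARKS

Generic nonconvergence requires neither an infinite dimensional parameter nor an unusual prior. Theorems 4.2 and 5.5 use the same regression equation and the same priors. In the profit problem the slope matters for the choice of $x$, so a large revision tends to change the action and be tested. In the forecasting problem an informed agent is indifferent among values of $x$. Very small features of the reward can then direct her experiments.

The limits of the results should be kept in view. For each fixed weight, the martingale argument shows that the exceptional parameters in Theorem 5.5 have Lebesgue measure zero. They are large only in the sense of category. The weights responsible are uniformly continuous but not Hölder continuous, and Theorem 5.5(i) shows that this roughness is necessary in the forecasting problem. All priors here are normal, and Theorem 4.2 concerns a single regressor. Convergence at every parameter for smooth rewards with several regressors is not settled by this paper.

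## Appendix

*Proof of Lemma 4.1.* Count periods from $s=0$. Take an optimal policy from $(\hat\theta,\Sigma)$ that begins with $x$, and express its actions $x_s$ as functions of past innovations. Use the same actions and innovations starting from $(\theta^\circ,\Sigma^\circ)$. Put $T=E\sum\alpha^sx_s$, and write
$$\hat\theta_s-\theta^\circ_s=\hat\theta-\theta^\circ+J_s .$$

Measure the value of the policy relative to that of repeating $0$ forever. This relative value is nonnegative from the first belief and, by (P2), nonpositive from the second. The function $\pi(x,\cdot)-\pi(0,\cdot)$ is affine, with coefficients $f(x)-f(0)$ and $xf(x)$. Subtracting gives
$$0\le(C\epsilon-\gamma\min f)\,T+C\,E\sum\alpha^sx_s|J_s|.\tag{7}$$
Constants here do not depend on $\epsilon\le1$ or on $\hat\theta_2$.

The first row of $\Sigma_s$ is $O(\Sigma_{11}^{1/2})$, and that of $\Sigma^\circ_s$ is zero. The $(2,2)$ entries evolve by the 1-Lipschitz map $\sigma\mapsto\sigma/(1+x_s^2\sigma)$. This holds exactly for $\Sigma_s^\circ$, and with error $O(\Sigma_{11}^{1/2})$ per step for $\Sigma_s$. Hence
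$$|G(\Sigma_s,x_s)-G(\Sigma_s^\circ,x_s)|\le C\epsilon x_s+C(s+1)\Sigma_{11}^{1/2}.$$
The increments of $J_s$ are orthogonal, so $E\sum\alpha^s|J_s|^2\le C(\epsilon^2T+\Sigma_{11})$. Using $x_s|J_s|\le\epsilon x_s+|J_s|^2/\epsilon$ in (7) gives
$$(\gamma\min f-C\epsilon)\,T\le C\Sigma_{11}/\epsilon.$$
Take $\epsilon$ small and note that $x\le T$. ∎

*Proof of Lemma 5.2.* In this proof $C$ is absolute. How large $n$ and $k$ must be may depend on the prior, $\theta$, $\gamma$ and $R$. Let $\tilde u_n$ be an admissible number nearest to $u_n$.

For large $n$, (1) shows that the density $\varphi_n$ of $e_n$ satisfies $\varphi_n(y)\le C\sqrt n\exp(-ny^2/4)$. Thus $Ee_n^2\le C/n$ and, summing over large $n$,
$$\sum_n\varphi_n(y)\le\frac C{|y|^3},\qquad \sum_n\frac{\varphi_n(y)}n\le\frac C{|y|},\qquad \sum_{n\ge N}\varphi_n(y)\le\frac C{N|y|^5}.\tag{8}$$
The $L^2$ norm of $e_n1\{|e_n|>\delta\}$ is at most $Cn^{-1/2}\exp(-n\delta^2/16)$. By Minkowski's inequality, the variables
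$$B_k=\delta_k\sum_{n\in I_k}|e_n|1\{|e_n|>\delta_k\}$$
satisfy $EB_k^2\le C$.

*Step 1: $\bar x$ enters a gap.* Fix $\tau\in(0,1/100)$, and require $\gamma\le\tau/12$ and $R\ge16$. For $n\in I_k$ put $X_n=\bar x_n/\ell_k$, so that
$$(n+1)X_{n+1}=nX_n+x_n/\ell_k .\tag{9}$$
Let $\psi(X)=\operatorname{dist}(X,\mathbb Z+[-\frac18,\frac18])$. Call $k$ *disturbed* if $\sum_{I_k}d_n/n>\gamma\ell_k$. Call $k$ *locked* if $\psi(X_n)\le\tau$ for all $n\in I_k$ with $n\ge N_k/\sqrt R$. We show that, for small $\gamma$, large $R$ and all large $k$,
$$Q_\theta(k\text{ is neither disturbed nor locked})\le\tau .\tag{10}$$
We use three events.

The first is that $|e_n|\le\delta_{k-1}/2$ throughout $I_k$. By Donsker's theorem, time inversion and Kolmogorov's inequality, it fails with probability at most $4/R+o(1)$.

On the first event, the admissible parts of the irregular steps move $X$ by at most
$$Y=\sum_{n\in I_k}\frac{R^{-1}+1\{\delta_k<|e_n|<(1+\gamma)\delta_k\}}n$$
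in total. By (8), $EY\le C(\gamma+R^{-1}\log R)$. The second event is $Y\le\tau/2$.

For the third, divide the periods between $N_k/R$ and $N_k/\sqrt R$ into consecutive *trials*. A trial that begins at $M$ ends at the first period at or after $4M/\tau$. The number $J$ of complete trials tends to infinity with $R$. At the start of a trial, choose a sign $\sigma$ such that $X_M$ is within $3/8$ of $\mathbb Z-\sigma/8$. At least one sign qualifies. The trial *succeeds* if $\sigma e_n\ge M^{-1/2}$ in all its periods with $n\ge1.01M$.

Given the past, and given $|e_M|\le AM^{-1/2}$, Donsker's theorem bounds the probability of success below by some $p(A,\tau)>0$. The expected fraction of trials with $|e_M|>AM^{-1/2}$ is at most $C/A^2$. So the probability that no trial succeeds is at most
$$2C/A^2+(1-p(A,\tau))^{J/2}.$$
The third event is that some trial succeeds. Choosing $A$ large, then $\gamma$ small and $R$ large, makes the three events hold together with probability at least $1-\tau$.

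Suppose they hold and $k$ is not disturbed. In a successful trial, $X$ moves by less than $0.02$ before period $1.01M$. It is then within $0.4$ of a point $z\in\mathbb Z-\sigma/8$. The remaining periods of the trial are regular. While $|X_n-z|\le0.45$, admissibility allows only the lattice point $z$. Induction with (9) gives
$$|X_n-z|\le0.4\,(1.02M/n)+2\gamma<0.45 .$$
Thus $\psi(X_n)\le\tau/4+2\gamma$ at the end of the trial.

From then on, while $\psi\le1/8$, an admissible regular step moves $X$ toward a point within $\gamma$ of the nearest interval of $\mathbb Z+[-\frac18,\frac18]$. Such a step does not increase $(\psi-\gamma)^+$. All other movements total at most $Y+\gamma$. Hence
$$\psi(X_n)\le\tau/4+3\gamma+\tau/2\le\tau$$
for the rest of $I_k$. This proves (10).

*Step 2: the gain at one level.* Let $E_k$ be the event that

* $e_n\in[2\delta_k,3\delta_k]$ on the window $N_k\le n\le1.01N_k$;
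* $-e_n\in[2\delta_k,3\delta_k]$ on the window $1.02N_k\le n\le1.03N_k$;
* $|e_n|\le3\delta_k$ between the windows.

By Donsker's theorem, $Q_\theta(E_k)\ge p_0$ for large $k$, where $p_0>0$ is absolute.

Let $F_k$ be the sum of $-\tilde u_ne_n$ over the regular $n\in I_k$ with $n\ge N_k/\sqrt R$. Always $F_k\ge-\eta_kB_k$. Write $\tilde X_n$ for $X_n$ minus the nearest integer. If $k$ is locked, each term of $F_k$ satisfies
$$-\tilde u_ne_n\ge\ell_k|e_n|\big(\tfrac18+\operatorname{sgn}(e_n)\tilde X_n-\gamma\big)\ge-2\tau\ell_k|e_n| .$$

Suppose also that $E_k$ occurs and $k$ is not disturbed. Then $X$ moves by at most $0.04$ between $N_k$ and $1.03N_k$. The factor in parentheses is therefore at least $1/16$ throughout one of the two windows. That window contributes at least $\eta_k/1000$. In all cases, then,
$$F_k\ge\eta_k\big[10^{-3}1_{E_k}-2\tau B_k-(1+B_k)1\{k\text{ is disturbed or not locked}\}\big].\tag{11}$$

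*Step 3: the other periods.* We bound the expected sum of $\ell_{k(e_n)}|e_n|$ over the periods of $I_k$ not counted in $F_k$.

* Periods of level greater than $k$ contribute at most $(\ell_k/R)\,C\sqrt{RN_k}=C\eta_kR^{-1/2}$.
* Periods of level $k$ before $N_k/\sqrt R$ contribute at most $C\eta_kR^{-1/4}$.
* Irregular periods of level $k$ contribute at most $C\eta_k(\gamma+1/R)$, by (8).
* A period of level $i<k$ has $n\ge RN_i$. By (8), all such periods together, over all $k>i$, contribute at most $C\eta_i/R$.

The total for $k\le K$ is at most $C(\gamma+R^{-1/4})S_K+O(1)$.

*Step 4: proof of (i).* Sum (11) over $k\le K$ and subtract the terms of Step 3. Set aside the terms $\eta_k(1+B_k)$ for disturbed $k$. By (10) and Cauchy–Schwarz, the other negative terms have expected total at most
$$C(\sqrt\tau+\gamma+R^{-1/4})S_K+O(1).$$
Choose $\tau$, and then $\gamma$ and $R$, so that this is below $10^{-5}p_0^2S_K$ for large $K$. These terms then exceed $10^{-4}p_0S_K$ with probability at most $p_0/10$. On the other hand, $\sum_{k\le K}\eta_k1_{E_k}\ge p_0S_K/2$ with probability at least $p_0/2-o(1)$.

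Let $\mathcal H$ be the event on which the hypothesis of (i) holds. A disturbed $k$ satisfies
$$\gamma\eta_k\le\sqrt R\sum_{I_k}d_nn^{-1/2}.$$
So on $\mathcal H$ the sum of $\eta_k$ over disturbed $k\le K$ is $o(S_K)$. Since $E\sum_{k\le K}\eta_k(1+B_k)^2=O(S_K)$, Cauchy–Schwarz shows that the terms set aside are $o(S_K)$ in probability on $\mathcal H$. Replacing $\tilde u_ne_n$ by $\kappa_nu_ne_n$ also changes the total by $o(S_K)$ on $\mathcal H$.

Let $T$ be the first period at or after $RN_K$. By (8),
$$E\sum_{n<T}\ell_{k(e_n)}^2\le C\sum_{k\le K}\eta_k^2+O(1)=o(S_K).$$
So $V_T=o(S_K)$ in probability on $\mathcal H$. We have also shown that, with probability at least $p_0/3$ for large $K$, either $\mathcal H$ fails or
$$-\sum_{n<T}\kappa_nu_ne_n\ge10^{-4}p_0S_K.$$
By Lemma 3.1,
$$Q_\theta\big(\mathcal H\cap\{\sup\Delta_n<\infty\}\big)\le1-p_0/3 .$$
This bound holds for every prior and policy, and the event is unaffected by any finite number of periods. The bound therefore holds conditionally on every finite history. By II.2(b) the event is null.

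*Step 5: proof of (ii).* Suppose $E_k$ occurs. If $\bar x$ moves by $\ell_k/16$ between $N_k$ and $1.03N_k$, then $\sum_{I_k}u_n^2\ge\eta_k^2/C$ by Cauchy–Schwarz. Suppose it does not. At the start of this stretch $\bar x$ is at least $\ell_k/8$ from one of the two lattices. On the corresponding window, $|u_n|+d_n\ge\ell_k/20$. In either case
$$\sum_{I_k}(u_n^2+d_n^2)\ge\eta_k^21_{E_k}/C.$$
If $\sum\eta_k^2=\infty$, the series $\sum\eta_k^21_{E_k}$ diverges with probability at least $p_0/2$, for every prior. By II.2(b) it diverges a.s., and (ii) follows. ∎

*Proof of Lemma 5.6.* Constants may now depend on the prior, $\alpha$, $c$ and $\theta$, but not on the history. By (1), (3) and Lemma 5.1,
$$V'-V\le V/(4n)+CVn^{-3/2}+C\sqrt{V/n}+C .$$
The right side is at most $V/n$ when $n$ and $V/n$ are large. Hence $V\le Cn$ on every history. It follows that $\vartheta\le C/V$, and that $u$ and $v=1/n+u^2/V$ are bounded.

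Let $\mathcal V(\mu)\ge0$ be the value of the trading problem minus that of the forecasting problem, and put $\Omega=V\mathcal V$. By Lemma 5.1,
$$\Omega\le C+CV(|b|-c)^+.$$

Consider a period without trade. Then $|b|\le c$, since otherwise trading and ignoring $z$ would be strictly better. Let $\xi$ be the standardized innovation in $y$. Since $V'(b'-b)=\kappa u\sqrt{1+v}\,\xi$,
$$0\le\Omega(\mu')\le C(1+|\xi|).\tag{12}$$
Subtracting the two Bellman equations gives
$$\alpha E_\mu\mathcal V(\mu')=\mathcal V(\mu)+\Gamma,$$
where $\Gamma\ge0$ is the shortfall of the chosen action in the forecasting problem. Put $\Psi=E_\mu\Omega(\mu')$. Lemma 5.1, applied to the forecasting problem, now yields
$$\Omega\le\alpha\Psi,\qquad V\rho\le2\Psi+CVn^{-3/2}.\tag{13}$$
Let $\mathcal A$ be the event that there are finitely many trades.

*Step 1: $\Psi_n\to0$ a.s. on $\mathcal A$.* Suppose period $n$ has no trade, $|e_n|\le1$ and $\Psi_n\ge\psi>0$. Let $n+\sigma$ be the period of the next trade. Iterate $\mathcal V\le\alpha E_\mu\mathcal V(\mu')$ up to that period. By (12) and the monotonicity of $V$,
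$$\psi\le C\sum_{s\ge1}\alpha^{s-1}P_\mu(\sigma=s)^{1/2},$$
where $P_\mu$ is her subjective law. Hence $P_\mu(\sigma\le s_0)\ge p$ for constants $s_0$ and $p>0$ depending on $\psi$.

At a cost of $p/2$ in probability, we may require the innovations before the trade to be bounded by a constant. On those histories $e$, $\Delta$, $u$ and $v$ are bounded before the trade. The ratio of the true density of the observations to the subjective density is therefore bounded below. So the conditional $Q_\theta$ probability of another trade is bounded below. By II.2(b), this happens only finitely often on $\mathcal A$.

*Step 2: summing $\Psi_n$.* The subjective law of $y$ has variance $1+v$, and its mean exceeds the true mean by $e+\Delta u$. Put $\iota=|e+\Delta u|+v$. Lemma 3.1 gives $V\Delta^2=O(n^{1/3})$. With (3) and (13), it follows that on $\mathcal A$, eventually,
$$j=0,\qquad \Psi\le\psi_0,\qquad \iota^2\le C_1\Psi+n^{-3/5}.\tag{14}$$
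Here $C_1$ is nonrandom, and $\psi_0\in(0,1)$ is any fixed number.

Consider a late period satisfying (14). Where $|\xi|\le\iota^{-1/4}$, the ratio of the true density to the subjective density is at least $1-C\iota^{1/2}$. By (12), the other values of $\xi$ contribute at most $C\iota^4$ to $\Psi$. Taking $\psi_0$ small and using (13), we obtain
$$E_\theta\Omega(\mu')-\Omega(\mu)\ge(1-\alpha-C\iota^{1/2})\Psi-C\iota^4\ge\tfrac12(1-\alpha)\Psi-Cn^{-6/5}.$$

Fix a late period $N$, and let $\nu$ be the first period from $N$ on at which (14) fails. For $N\le s<\nu$, (12) gives $\Omega_{s+1}\le C(1+|\varepsilon_s|)$. Summing the last display,
$$E_\theta\sum_{N\le s<n\wedge\nu}\Psi_s\le C+C\,E_\theta\max_{s<n}|\varepsilon_s|\le C\sqrt{\log n}.$$
Apply Markov's inequality and the Borel–Cantelli lemma along $\log n=2^i$. This gives
$$\sum_{N\le s<n}\Psi_s=O((\log n)^{3/5})\quad\text{a.s. on }\{\nu=\infty\}.$$
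As $N$ varies, these events cover almost all of $\mathcal A$.

Finally, on $\mathcal A$, (3) and (13) eventually give
$$V_{n+1}\le V_n\big(1+1/(4n)+Cn^{-3/2}\big)+2\Psi_n.$$
Since $\sum\Psi_nn^{-1/4}<\infty$, we have $V_n=O(n^{1/4})$. The bound on $\sum V_s\rho_s$ now follows from (13). ∎

## References

1. Billingsley, P. (1968), *Convergence of Probability Measures*, New York, Wiley.

2. Diaconis, P. and D. Freedman (1986), "On the Consistency of Bayes Estimates," *Annals of Statistics* 14, 1–26.

3. Easley, D. and N. Kiefer (1988), "Controlling a Stochastic Process with Unknown Parameters," *Econometrica* 56, 1045–1064.

4. Feldman, M., "On the Generic Nonconvergence of Bayesian Actions and Beliefs," BEBR working paper. A later version appeared in *Economic Theory* 1 (1991). References here are to the working paper.

5. Freedman, D. (1965), "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *Annals of Mathematical Statistics* 36, 454–456.

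6. Hall, P. and C. Heyde (1980), *Martingale Limit Theory and Its Application*, New York, Academic Press.

7. Kaji, T., M. Kandori and Y. Yamamoto (2026), "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026.

8. Kaji, T., M. Kandori and Y. Yamamoto (2026), "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

9. Kiefer, N. and Y. Nyarko (1989), "Optimal Control of an Unknown Linear Process with Learning," *International Economic Review* 30, 571–586.

10. Kumar, P. R. (1990), "Convergence of Adaptive Control Schemes Using Least-Squares Parameter Estimates," *IEEE Transactions on Automatic Control* 35, 416–424.

11. Lai, T. L. and H. Robbins (1981), "Consistency and Asymptotic Efficiency of Slope Estimates in Stochastic Approximation Schemes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56, 329–360.

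12. Lai, T. L. and C. Z. Wei (1982), "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics* 10, 154–166.

13. Nassiri-Toussi, K. and W. Ren (1994), "On the Convergence of Least Squares Estimates in White Noise," *IEEE Transactions on Automatic Control* 39, 364–368.

14. Nyarko, Y. (1991), "Learning in Mis-specified Models and the Possibility of Cycles," *Journal of Economic Theory* 55, 416–427.

15. Oxtoby, J. (1980), *Measure and Category*, second edition, New York, Springer-Verlag.

16. Rootzén, H. and J. Sternby (1984), "Consistency in Least-Squares Estimation: A Bayesian Approach," *Automatica* 20, 471–475.

17. Rothschild, M. (1974), "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory* 9, 185–202.

18. Sternby, J. (1977), "On Consistency for the Method of Least Squares Using Martingale Theory," *IEEE Transactions on Automatic Control* 22, 346–352.
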